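\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dual}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
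\newcommand{\wt}{\widetilde}

\begin{document}

\begin{frontmatter}

\title{Strong coupling of a linear 3D Stokes--2D plate system with polylogarithmically many fluid solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Standard partitioned methods for fluid--structure interaction call the fluid solver at least once per time step. We show that this can be avoided for an unsteady Stokes fluid in a fixed Lipschitz polyhedron coupled to a hinged Kirchhoff plate. We consider the backward Euler, Lagrange multiplier scheme of Besabe and Lee, on quasi-uniform meshes of size $h$ with locally inf-sup stable elements. The initial data and the plate load are arbitrary, and the body force is a time-dependent combination of a bounded number of spatial profiles. In exact arithmetic and with probability at least $1-\varepsilon$, a randomized algorithm reproduces the plate motion over $N$ steps of the monolithic scheme, with energy error at most $\varepsilon$ relative to the solution and the force. It uses $O(L^7)$ fluid solves in total, where $L=\log(N/(h\varepsilon))$. These solves use auxiliary step sizes and precede the first time step. After a setup of $O(h^{-3}L^{13})$ further operations, each step costs $O(h^{-2}L^7)$ operations and involves no fluid solve and no iteration. The constants are independent of the time step, the viscosity, both densities and the rotational inertia, and a massless plate is allowed. The main estimate shows that the dense fluid interface matrix and the inverse of the coupled Schur complement have off-diagonal blocks of polylogarithmic numerical rank, uniformly in all these parameters.
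\end{abstract}

\begin{keyword}
Fluid--structure interaction \sep Schur complement method \sep Stokes equations \sep Kirchhoff plate \sep Hierarchical matrices \sep Caccioppoli inequality \sep Added mass
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When a thin plate bounds a three-dimensional incompressible fluid, the quantity of interest is often the motion of the plate, while nearly all of the work goes into the fluid. On a mesh of size $h$ the plate carries about $h^{-2}$ unknowns and the fluid about $h^{-3}$. Partitioned methods treat the two with separate solvers, so their cost is measured mainly by the number of fluid solves. The added-mass effect makes this number hard to reduce, since the simplest explicit coupling is unstable for light structures \cite{CGN}.

Strongly coupled methods iterate within each time step. Robin--Robin preconditioners \cite{BNV}, interface quasi-Newton methods \cite{DBV} and robust block preconditioners \cite{XY} reduce the number of iterations. Stable loosely coupled schemes \cite{GGCC,STT,GR} remove the iteration at the price of a splitting error. All of these methods solve at least one fluid problem per step. Data-driven surrogates for the interface flux have been proposed for related transmission problems \cite{BOKC}.

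Following de Castro, Lee and Wiecek \cite{dCLW}, Besabe and Lee \cite{BL} seek strong coupling without subiterations for the 3D fluid--2D plate system. They reduce each step to a Schur complement equation for the pressure and the interface traction. They point out that the matrix of this equation could be assembled once and reused, and they set this option aside because the matrix is dense. They use preconditioned GMRES instead, with 32 to 92 iterations per step in their mesh refinement study. Each iteration requires a velocity solve and a plate solve. This leaves the question of whether the dense matrix can be formed and inverted cheaply after all.

Hierarchical matrices are a natural tool for this question. Bebendorf and Hackbusch \cite{BH} used an iterated Caccioppoli inequality to show that inverses of elliptic finite element matrices have off-diagonal blocks of low numerical rank. Fully discrete versions and extensions are given in \cite{FMP,FMPa,Ma}, and hierarchical preconditioners for incompressible flow in \cite{LB}. Such matrices can be recovered from few matrix--vector products by peeling \cite{LLY,LM,CKH}, and polylogarithmic sample bounds are known for scalar elliptic solution operators \cite{BHT,SO}. The memory of a parabolic problem can be compressed to a few exponentials \cite{SLL,DKZ}. To use these tools here, one needs a rank bound for the discrete Stokes resolvent that holds up to the boundary and is uniform from the viscous to the inviscid regime. One also needs such a bound for the coupled system, uniform in the mass and stiffness of the plate. We know of no earlier bound of either kind. The pressure is a real obstacle: the usual Caccioppoli inequality fails near a wall for the unsteady Stokes equations \cite{CK}.

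In this work we prove both rank bounds, for quasi-uniform meshes and locally inf-sup stable elements (Theorem~\ref{thm:rank}). The proof estimates the product of the local velocity and pressure norms, in which the physical parameters cancel. We then show that the whole time-dependent response of the fluid to interface tractions can be recovered from polylogarithmically many fluid solves (Theorem~\ref{thm:fluid}). The same solves serve every viscosity, density and time step.

This leads to our main result, Theorem~\ref{thm:main}. Suppose that the body force has a bounded number of spatial profiles. Then, with high probability and in exact arithmetic, the plate motion over $N$ steps of the monolithic scheme is obtained to accuracy $\varepsilon$ from
\[
O\big(\log^7(N/(h\varepsilon))\big)\quad\text{fluid solves in total.}
\]
Each step is direct, and its cost equals the number of plate unknowns up to logarithmic factors. Once $N\ge 1+\rho_f/(\nu_f\delta t)$, the count stops growing with $N$ and the error bound holds for all later times. The results are theoretical, and we report no computations.

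Sec.~\ref{sec:gov} states the model, and Sec.~\ref{sec:disc} gives the discrete problem and its Schur complement. The rank bounds are proved in Sec.~\ref{sec:rank}. Sec.~\ref{sec:fluid} constructs the fluid response, and Sec.~\ref{sec:alg} analyzes the partitioned algorithm. Conclusions follow in Sec.~\ref{sec:concl}.

\section{Governing Equations}\label{sec:gov}

Let $\Omega_f\subset\R^3$ be a connected Lipschitz polyhedron, scaled to have diameter at most one. The plate occupies a Lipschitz polygon $\Omega_p$ in one face of $\Omega_f$, with outward unit normal $\bn$. The rest $S$ of the boundary is rigid. The fluid velocity $\bu$, the pressure $p$, the displacement $w$ and the bending variable $z$ satisfy
\begin{align*}
&\rho_f\partial_t\bu-2\nu_f\nabla\cdot D(\bu)+\nabla p=\bm f,\qquad \nabla\cdot\bu=0 &&\text{in }\Omega_f,\\
&\rho_p\partial_{tt}w+\rho\,\partial_{tt}z-\Delta z=f_p-\bm g\cdot\bn,\qquad z=-\Delta w &&\text{in }\Omega_p,\\
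&\bu=\partial_tw\,\bn,\qquad \bm g=(2\nu_fD(\bu)-p\bm I)\bn &&\text{on }\Omega_p,
\end{align*}
with $\bu=\bm 0$ on $S$ and $w=z=0$ on $\partial\Omega_p$. Here $D(\bu)$ is the symmetric gradient. This is the second-order formulation of \cite{BL,BL2}, with a plate load $f_p$ added. We allow all $\rho_f,\nu_f>0$ and $\rho_p,\rho\ge0$. Any other positive bending stiffness is reduced to one by scaling.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ inner product and norm on the domain of the arguments. The pairing $\dual{\cdot,\cdot}$ is that of $L^2(\Omega_p)$. A subscript, as in $\norm{\cdot}_B$, restricts the integral to the part of the domain in $B$. For vectors $|\cdot|$ is the Euclidean norm. For matrices $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms.

\section{Fully discrete problem}\label{sec:disc}

We take shape-regular, quasi-uniform simplicial meshes of $\Omega_f$ and $\Omega_p$, both of size comparable to $h\le1/2$. The fluid mesh resolves $\partial\Omega_p$. Let $\bm U_h$, $Q_h$, $W_h$ and $\bm G_h$ be the continuous piecewise polynomials of fixed degrees $k_u,k_p,k_w,k_g\ge1$ for the velocity, pressure, displacement and traction. Functions in $\bm U_h$ vanish on $S$, and functions in $W_h$ vanish on $\partial\Omega_p$.

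\begin{assumption}[Local stability]\label{ass}
There is a constant $C_A$ such that, for every tetrahedron $E$, every plate triangle $K$, and all $q\in Q_h$ and $\bm\lambda\in\bm G_h$,
\begin{align}
\norm{\nabla q}_E&\le C_A\sup_{\bphi\in\bm U_h\cap H^1_0}\frac{(q,\nabla\cdot\bphi)}{\norm{\bphi}},\label{eq:A1}\\
\norm{\bm\lambda}_K&\le C_Ah^{1/2}\sup_{\bphi\in\bm U_h}\frac{\dual{\bm\lambda,\bphi}}{\norm{\bphi}_{\Omega_f}},\label{eq:A2}\\
\norm{\bm\lambda\cdot\bn}_K&\le C_A\sup_{\eta\in W_h}\frac{\dual{\bm\lambda,\eta\bn}}{\norm{\eta}}.\label{eq:A3}
\end{align}
The suprema are over functions supported within distance $C_Ah$ of $E$ or $K$, respectively.
\end{assumption}

Constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the domains, the degrees, the mesh regularity and $C_A$. They never depend on $h$, $\delta t$, the number of steps or the physical parameters. The next lemma covers the degrees $(k_u,k_p,k_w,k_g)=(2,1,2,1)$ used in \cite{BL}.

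\begin{lemma}
Assumption~\ref{ass} holds if the meshes match on $\Omega_p$, every tetrahedron has a vertex interior to $\Omega_f$, every plate triangle has a vertex interior to $\Omega_p$, $k_p<k_u$, and $k_g<\min\{k_u,k_w\}$.
\end{lemma}

\begin{proof}
Let $\psi_a$ be the hat function of a vertex $a$. For \eqref{eq:A1} we use the test functions of Bercovier and Pironneau \cite{BP}. Let $a$ be an interior vertex of $E$, and let $[a,b]$ be an edge of $E$ with unit tangent $\bm t$. The field $\bphi=-\psi_a\psi_b(\bm t\cdot\nabla q)\bm t$ is continuous and lies in $\bm U_h\cap H_0^1$. It satisfies
\[
(q,\nabla\cdot\bphi)=\int\psi_a\psi_b(\bm t\cdot\nabla q)^2\gtrsim\norm{\bphi}\,\norm{\bm t\cdot\nabla q}_E .
\]
The three edges of $E$ at $a$ give \eqref{eq:A1}. Now let $a$ be a vertex of $K$ interior to $\Omega_p$. For \eqref{eq:A3} take $\eta=\psi_a\bm\lambda\cdot\bn$. For \eqref{eq:A2} extend $\psi_a\bm\lambda$ by zero nodal values to $\bphi\in\bm U_h$, so that $\norm{\bphi}_{\Omega_f}\lesssim h^{1/2}\norm{\psi_a\bm\lambda}$.
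\end{proof}

We omit the subscript $h$ on discrete functions. Write $\dot\phi^n=(\phi^n-\phi^{n-1})/\delta t$, and let $v^n=\dot w^n$ for $n\ge1$. Define $z^n\in W_h$ by $(z^n,\psi)=(\nabla w^n,\nabla\psi)$ for all $\psi\in W_h$. Given $\bu^0\in\bm U_h$ and $w^0,v^0\in W_h$, the monolithic scheme is
\begin{equation}\label{eq:mono}
\begin{aligned}
\rho_f(\dot\bu^n,\bphi)+2\nu_f(D(\bu^n),D(\bphi))-(p^n,\nabla\cdot\bphi)-\dual{\bm g^n,\bphi}&=(\bm f^n,\bphi),\\
\rho_p(\dot v^n,\eta)+\rho(\nabla\dot v^n,\nabla\eta)+(\nabla z^n,\nabla\eta)+\dual{\bm g^n,\eta\bn}&=(f_p^n,\eta),\\
(\nabla\cdot\bu^n,q)=0,\qquad \dual{\bu^n-v^n\bn,\bm\lambda}&=0,
\end{aligned}
\end{equation}
for $1\le n\le N$ and all discrete test functions. This is the scheme of \cite{BL}, with the starting values of $z$ defined by the discrete Laplacian. Trajectories are measured in the energy norm
\[
\tnorm{(\bu,w)}^2=\max_{0\le n\le N}\big(\rho_f\norm{\bu^n}^2+\rho_p\norm{v^n}^2+\rho\norm{\nabla v^n}^2+\norm{z^n}^2\big)+2\nu_f\delta t\sum_{n=1}^N\norm{D(\bu^n)}^2 .
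\]

\subsection{Schur complement system}

Set $\varsigma=\rho_f+\nu_f\delta t$ and
\[
\alpha=\frac{\rho_f}{\varsigma},\qquad \beta=\frac{\nu_f\delta t}{\varsigma}=1-\alpha,\qquad a_0=\frac{\rho_p}{\varsigma},\qquad a_1=\frac{\rho}{\varsigma},\qquad a_2=\frac{(\delta t)^2}{\varsigma}.
\]

As a basis $\{\bm\mu_i\}_{i=1}^{N_g}$ of $\bm G_h$ we take $h^{-1}$ times the nonnegative Bernstein basis functions, multiplied by the coordinate vectors. For $k_g=1$ these are scaled hat functions. Each index $i$ has a node $\bm x_i\in\operatorname{supp}\bm\mu_i$. We identify $y\in\R^{N_g}$ with $\sum y_i\bm\mu_i$, so that $|y|$ and $\norm{y}$ are equivalent, also locally. Let $G_0\subset\R^{N_g}$ be the orthogonal complement of the coefficient vector of $\bn$, and let $\Pi$ be the orthogonal projector onto $G_0$. Define
\[
(\cT\bu)_i=\dual{\bu,\bm\mu_i},\qquad (\cV v)_i=\dual{v\bn,\bm\mu_i}.
\]

Let $\bm Z_h\subset\bm U_h$ be the discretely divergence-free subspace, with the $L^2$ inner product. Let $W_h^0\subset W_h$ consist of the functions with mean zero. Then $\cT\bm Z_h\subset G_0$ by the divergence theorem, and $\cV W_h^0\subset G_0$. The adjoint of $\cT|_{\bm Z_h}$ is written $\cT^*$. The discrete Stokes operator $\cA$ on $\bm Z_h$ is given by $(\cA\bu,\bphi)=2(D(\bu),D(\bphi))$. Korn's inequality and inverse estimates give
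\begin{equation}\label{eq:spec}
\norm{\cT}\lesssim h^{-1/2},\qquad \operatorname{spec}\cA\subset[\lambda_0,\lambda_1],\qquad \lambda_0=1/C,\quad \lambda_1=Ch^{-2}.
\end{equation}
With the plate mass and stiffness matrices $\cM_p$ and $\cK_p$, put
\[
\cW_p=a_0\cM_p+a_1\cK_p+a_2\cK_p\cM_p^{-1}\cK_p .
\]

Taking $q=1$ and $\bm\lambda=\bn$ in \eqref{eq:mono} shows that $v^n\in W_h^0$. With $y^n=(\delta t/\varsigma)\Pi\bm g^n\in G_0$, the scheme becomes
\begin{align}
(\alpha+\beta\cA)\bu^n&=\alpha\bu^{n-1}+\cT^*y^n+\bF^n &&\text{in }\bm Z_h,\label{eq:rf}\\
\cW_pv^n+\cV^Ty^n&=b^n &&\text{tested on }W_h^0,\label{eq:rp}\\
\cT\bu^n&=\cV v^n.\label{eq:rc}
\end{align}
The recursion \eqref{eq:rf} is started from zero. The initial velocity is included in $\bF^n$, which is the $L^2$ projection onto $\bm Z_h$ of $(\delta t/\varsigma)\bm f^n+\alpha\delta_{n1}\bu^0$. The plate data are
\[
b^n(\eta)=a_0(v^{n-1},\eta)+a_1(\nabla v^{n-1},\nabla\eta)+\frac{\delta t}{\varsigma}\big[(f_p^n,\eta)-(\nabla z^{n-1},\nabla\eta)\big].
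\]
Conversely, a solution of \eqref{eq:rf}--\eqref{eq:rc} gives one of \eqref{eq:mono}. The constant normal traction and the pressure are the multipliers of the constraints $v^n\in W_h^0$ and $\bu^n\in\bm Z_h$.

Let $\cR_0$ be the Galerkin inverse of $\cW_p$ on $W_h^0$. Eliminating $\bu^n$ and $v^n$ leaves an equation for $y^n$ with the dense matrix
\begin{equation}\label{eq:S}
\cS=\cY_f+\cY_p,\qquad \cY_f=\cT(\alpha+\beta\cA)^{-1}\cT^*,\qquad \cY_p=\cV\cR_0\cV^T .
\end{equation}
Up to scaling, this is the Schur complement of \cite{BL} after elimination of the pressure and the constant normal traction. Lemma~\ref{lem:Y} shows that $\cS$ is positive definite on $G_0$. We write $\cS^{-1}$ for its inverse there, extended by zero on $\bn$.

A \emph{fluid solve} is one evaluation of $(\tau+\cA)^{-1}(\cT^*y+\bF)$ for a chosen $\tau>0$. This is one backward Euler step of the fluid alone, with prescribed traction and step size $\rho_f/(\nu_f\tau)$. The projection of the force onto $\bm Z_h$ is implicit in the solve. Our algorithm accesses the fluid only in this way.

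A \emph{plate solve} is one application of the Galerkin inverse $\cR$ of $\cW_p+\cV^T\cV$ on $W_h^0$. Up to a rank-one correction for the mean, it is a solve with the sparse matrix
\[
\begin{bmatrix}a_0\cM_p+a_1\cK_p+\cV^T\cV&a_2\cK_p\\ a_2\cK_p&-a_2\cM_p\end{bmatrix}.
\]
The restriction of this matrix to any set of nodes is nonsingular, because its Schur complement is positive definite. Elimination with nodal $2\times2$ pivots is therefore possible in any order. Only nodes at distance $O(h)$ are coupled. Nested dissection \cite{LRT} thus gives a factorization in $O(h^{-3})$ operations, after which a plate solve costs $O(h^{-2}\log(1/h))$ operations. All operation counts refer to exact real arithmetic.

\section{Off-diagonal ranks of the Schur complement matrix}\label{sec:rank}

In this section $\alpha\in[0,1]$, $\beta=1-\alpha$, $a_0,a_1\ge0$ and $a_2>0$ are arbitrary. The matrices $\cY_f$ and $\cS^{-1}$ are governed by the stationary equations
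\begin{align}
\alpha(\bu,\bphi)+2\beta(D(\bu),D(\bphi))-(p,\nabla\cdot\bphi)&=\dual{y,\bphi},\qquad (\nabla\cdot\bu,q)=0,\label{eq:s1}\\
a_0(v,\eta)+a_1(\nabla v,\nabla\eta)+a_2(\nabla z,\nabla\eta)&=-\dual{y,\eta\bn},\label{eq:s2}\\
(z,\psi)&=(\nabla v,\nabla\psi).\label{eq:s3}
\end{align}
For a set $\omega$, let $\cE_f(\omega)=\alpha\norm{\bu}_\omega^2+2\beta\norm{D(\bu)}_\omega^2$. We write $\omega^*$ for an enlargement of $\omega$ by a fixed multiple of $h$, which may change from line to line.

Since $\Omega_f$ is Lipschitz, for small $H$ and $\bm x\in\overline\Omega_f$ there is a domain $\omega$ with
\[
\Omega_f\cap B_H(\bm x)\subset\omega\subset\Omega_f\cap B_{CH}(\bm x)
\]
that is star-shaped with respect to a ball of radius $H/C$. One takes a ball, or the part of a coordinate cylinder above the boundary graph. We call $\omega$ a \emph{patch of size $H$}, and we define patches of $\Omega_p$ in the same way. On patches the following hold with uniform constants \cite{AD}:
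\begin{enumerate}
\item $\norm{\phi}_\omega\lesssim H\norm{\nabla\phi}_\omega$ if $\phi$ has mean zero;
\item $\norm{\bu}_\omega\lesssim H\norm{D(\bu)}_\omega$ if $\bu$ is $L^2(\omega)$-orthogonal to the rigid motions;
\item every $p$ with mean zero equals $\nabla\cdot\bphi$ for some $\bphi\in H_0^1(\omega)^3$ with $\norm{\nabla\bphi}\lesssim\norm{p}_\omega$.
\end{enumerate}
The third property also holds on $\Omega_f$, which we regard as a patch of size one.

\begin{lemma}\label{lem:press}
Let $h\le H\le1$ and $\kappa=(\alpha H^2+\beta)^{1/2}$, and let $(\bu,p,y)$ satisfy \eqref{eq:s1}. For every plate triangle $K$,
\begin{equation}\label{eq:ytr}
h^{1/2}\norm{y}_K\lesssim\kappa\,\cE_f(K^*)^{1/2}+\norm{p}_{K^*}.
\end{equation}
If $p$ has mean zero on a patch $\omega$ of size $H$, then
\begin{equation}\label{eq:p}
\norm{p}_\omega\lesssim\kappa\,\cE_f(\omega^*)^{1/2}.
\end{equation}
\end{lemma}

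\begin{proof}
By the inverse inequality, the first two terms of \eqref{eq:s1} are bounded by
\[
C\kappa h^{-1}\cE_f(\operatorname{supp}\bphi)^{1/2}\norm{\bphi}.
\]
Hence \eqref{eq:A2} gives \eqref{eq:ytr}, and \eqref{eq:A1} gives $h\norm{\nabla p}_E\lesssim\kappa\,\cE_f(E^*)^{1/2}$.

For \eqref{eq:p} we localize Verf\"urth's argument \cite{Ver}. Take $\bphi$ from the third property, extend it by zero, and let $\bphi_h\in\bm U_h\cap H_0^1$ be its Scott--Zhang interpolant. It is supported in $\omega^*$, and
\[
H^{-1}\norm{\bphi_h}+\norm{\nabla\bphi_h}+h^{-1}\norm{\bphi-\bphi_h}\lesssim\norm{p}_\omega .
\]
Therefore, by \eqref{eq:s1},
\[
\norm{p}_\omega^2=(p,\nabla\cdot\bphi_h)-(\nabla p,\bphi-\bphi_h)\lesssim\big(\kappa\,\cE_f(\omega^*)^{1/2}+h\norm{\nabla p}_{\omega^*}\big)\norm{p}_\omega .
\]
The elementwise bound for $h\nabla p$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:Y}
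For $y\in G_0$ we have $h|y|^2\lesssim y^T\cY_fy\lesssim h^{-1}|y|^2$. In particular, $\norm{\cS^{-1}}\lesssim h^{-1}$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:spec}. Let $(\bu,p)$ solve \eqref{eq:s1}, so that $\cE_f(\Omega_f)=y^T\cY_fy$, and let $\bar p$ be the mean of $p$. Then $(\bu,p-\bar p,y+\bar p\bn)$ also solves \eqref{eq:s1}. Lemma~\ref{lem:press} with $\omega=\Omega_f$ gives
\[
h|y|^2\le h|y+\bar p\bn|^2\lesssim\cE_f(\Omega_f).
\]
The last assertion holds because $\cY_p$ is positive semidefinite.
\end{proof}

We call a discrete tuple $(\bu,p,y,v,z)$ a \emph{local solution} in a ball $B$ if \eqref{eq:s1} and \eqref{eq:s3} hold, \eqref{eq:s2} holds for all $\eta$ supported in $B$, and
\begin{equation}\label{eq:compl}
y_i\,(\cT\bu-\cV v)_i=0\qquad\text{whenever }\bm x_i\in B.
\end{equation}
This covers two cases at once. One is the coupled system with no interface mismatch in $B$. The other is the fluid alone, with no traction near $B$ and $v=z=0$.

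For two lengths $H<\ell$ we use the energy
\[
\cE(B)=\cE_f(B)+a_0\norm{v}_B^2+\Big(a_1+\frac{a_2}{H\ell}\Big)\norm{\nabla v}_B^2+a_2\norm{z}_B^2 .
\]
The term containing $H\ell$ is needed because $z$ does not control $v$ locally. Below, $B_r$ denotes concentric balls of radius $r$.

\begin{lemma}\label{lem:decay}
There is a constant $\theta\in(0,1)$ with the following property. Let $0<\ell\le r\le1$ and suppose that $H=\theta\ell\ge h$. There are $O((r/\ell)^3)$ linear functionals of $(\bu,p,v)$ such that every local solution in $B_{r+\ell}$ on which they vanish satisfies
\begin{equation}\label{eq:decay}
\cE(B_r)\le\tfrac14\,\cE(B_{r+\ell}),\qquad h\norm{y}_{B_r}^2+h\norm{\bu}_{L^2(\Omega_p\cap B_r)}^2\lesssim\cE(B_{r+\ell}).
\end{equation}
\end{lemma}

\begin{proof}
Write $B=B_{r+\ell}$, $B'=B_{r+\ell/2}$, $B''=B_{r+\ell/4}$ and $\cE=\cE(B)$. We take $\theta$ so small that all enlargements by multiples of $H$ or $h$ used below have width less than $\ell/8$. The constants in the estimates do not depend on $\theta$, which is fixed at the end.

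\emph{Step 1: the functionals.} Cover $\Omega_f\cap B'$ and $\Omega_p\cap B'$ by patches of size $H$ around maximal $H$-separated sets of points. There are $O((r/H)^3)$ patches, and their enlargements have bounded overlap. The functionals are the mean of $p$ and the moments of $\bu$ against rigid motions on each fluid patch, and the mean of $v$ on each plate patch.

Suppose that they vanish. Korn's inequality gives $\beta\norm{\bu}_{B'}^2\lesssim H^2\cE$, and trivially $\alpha\norm{\bu}_{B'}^2\le\cE$. Together with Lemma~\ref{lem:press}, this yields
\begin{equation}\label{eq:key}
\norm{\bu}_{B'}\lesssim\frac H\kappa\,\cE^{1/2},\qquad \norm{p}_{B'}+h^{1/2}\norm{y}_{B''}\lesssim\kappa\,\cE^{1/2},\qquad \norm{v}_{B'}\lesssim H\norm{\nabla v}_B .
\end{equation}
The parameter $\kappa$ cancels in the product of the first two bounds. Since $H\le\kappa\le1$, the second assertion of \eqref{eq:decay} follows from \eqref{eq:key} and the discrete trace inequality. From \eqref{eq:A3}, \eqref{eq:s2} and inverse estimates we obtain a second bound for the normal traction,
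\begin{equation}\label{eq:yn}
\norm{y\cdot\bn}_{B''}\lesssim\Lambda:=a_0\norm{v}_{B'}+a_1h^{-1}\norm{\nabla v}_B+a_2h^{-2}\norm{z}_B .
\end{equation}
We use \eqref{eq:key} when $y$ is paired with $\bu$, and \eqref{eq:yn} when $y$ is paired with $v$. In this way the fluid and plate parameters are never compared.

\emph{Step 2: cutoffs.} Choose $\chi\in C_c^\infty(B_{r+\ell/8})$ with $0\le\chi\le1$, $\chi=1$ on $B_r$, and $|\nabla^j\chi|\lesssim\ell^{-j}$ for $j=1,2$. For a finite element function $\phi$ let $e_\phi=I_h(\chi\phi)-\chi\phi$, where $I_h$ is the Lagrange interpolant of its space. We have the superapproximation estimate (cf.\ \cite{NS})
\begin{equation}\label{eq:super}
\norm{e_\phi}+h\norm{\nabla e_\phi}\lesssim\min\Big\{\frac h\ell\norm{\phi}_{B''},\ \frac{h^2}{\ell}\norm{\nabla\phi}_{B''}+\frac{h^2}{\ell^2}\norm{\phi}_{B''}\Big\}.
\end{equation}
Indeed, on an element containing a point $\bm x_0$, the interpolant reproduces $\chi(\bm x_0)\phi$ and $\phi(\bm x_0)\nabla\chi(\bm x_0)\cdot(\bm x-\bm x_0)$. Subtract the first of these from $\chi\phi$, or both, and use Taylor's formula and inverse estimates.

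For the traction we use
\[
y_\chi=\sum_i\chi_iy_i\bm\mu_i,\qquad \chi_i=\int\chi|\bm\mu_i|\Big/\int|\bm\mu_i| .
\]
By \eqref{eq:compl},
\begin{equation}\label{eq:cancel}
\dual{y_\chi,\bu-v\bn}=0.
\end{equation}
We have $|\chi-\chi_i|\lesssim h/\ell$ on the support of $\bm\mu_i$. Each $(\chi-\chi_i)\bm\mu_i$ has mean zero, and $\chi_i$ is the same for the three components at a node. Put $\zeta=\min\{\norm{v}_{B'},h\norm{\nabla v}_B\}$. Poincar\'e's inequality on the supports, \eqref{eq:super} and \eqref{eq:key} give
\begin{equation}\label{eq:super2}
\norm{\chi y-y_\chi}\lesssim\frac h\ell\norm{y}_{B''},\qquad |\dual{\chi y-y_\chi,v\bn}|\lesssim\frac h\ell\zeta\Lambda,\qquad \norm{e_v}+h\norm{\nabla e_v}\lesssim\frac h\ell\zeta .
\end{equation}

\emph{Step 3: the fluid.} Test \eqref{eq:s1} with $I_h(\chi\bu)$ and $I_h(\chi p)$. This gives
\begin{align*}
\int\chi\big(\alpha|\bu|^2+2\beta|D(\bu)|^2\big)-\dual{y_\chi,\bu}
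={}&-\alpha(\bu,e_{\bu})-2\beta(D(\bu),\bu\otimes\nabla\chi+\nabla e_{\bu})\\
&+(p,\bu\cdot\nabla\chi+\nabla\cdot e_{\bu})-(e_p,\nabla\cdot\bu)\\
&+\dual{y,e_{\bu}}+\dual{\chi y-y_\chi,\bu}.
\end{align*}
By \eqref{eq:super}, \eqref{eq:super2}, and inverse and trace estimates, the right-hand side is at most a constant times
\[
\ell^{-1}\norm{\bu}_{B'}\big(\alpha h\norm{\bu}_{B'}+\beta\norm{D(\bu)}_B+\norm{p}_{B'}+h^{1/2}\norm{y}_{B''}\big).
\]
The bracket is $O(\kappa\cE^{1/2})$. By \eqref{eq:key},
\begin{equation}\label{eq:fl}
\int\chi\big(\alpha|\bu|^2+2\beta|D(\bu)|^2\big)\le\dual{y_\chi,\bu}+C\theta\cE .
\end{equation}

\emph{Step 4: the plate.} The definition of $\cE$ gives
\begin{equation}\label{eq:cross}
a_2\ell^{-1}\norm{z}_B\norm{\nabla v}_B\le\theta^{1/2}\cE,\qquad\text{and hence}\qquad \frac h\ell\zeta\Lambda\lesssim\theta^{1/2}\cE .
\end{equation}
Testing \eqref{eq:s2} with $I_h(\chi v)$ yields
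\begin{align*}
&\int\chi\big(a_0v^2+a_1|\nabla v|^2\big)+a_2(\nabla z,\nabla(\chi v))+\dual{y_\chi,v\bn}\\
&\qquad=-a_1(\nabla v,v\nabla\chi)-a_0(v,e_v)-(a_1\nabla v+a_2\nabla z,\nabla e_v)-\dual{y,e_v\bn}-\dual{\chi y-y_\chi,v\bn}.
\end{align*}
The first term on the right is $O(\theta\cE)$ by \eqref{eq:key}. The others are $O(h\zeta\Lambda/\ell)$ by \eqref{eq:yn} and \eqref{eq:super2}. Next, integration by parts and \eqref{eq:s3} with $\psi=I_h(\chi z)$ give
\[
(\nabla z,\nabla(\chi v))=\int\chi z^2+(z,e_z)-(\nabla v,\nabla e_z)-2(z,\nabla\chi\cdot\nabla v)-(z,v\Delta\chi),
\]
where all derivatives are tangential. After multiplication by $a_2$, the last four terms are $O(\theta^{1/2}\cE)$ by \eqref{eq:key}, \eqref{eq:super} and \eqref{eq:cross}. Thus
\begin{equation}\label{eq:pl}
\int\chi\big(a_0v^2+a_1|\nabla v|^2+a_2z^2\big)\le-\dual{y_\chi,v\bn}+C\theta^{1/2}\cE .
\end{equation}
Finally, \eqref{eq:s3} with $\psi=I_h(\chi v)$ gives
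\[
\int\chi|\nabla v|^2=(z,I_h(\chi v))-(\nabla v,v\nabla\chi+\nabla e_v)\lesssim H\norm{z}_B\norm{\nabla v}_B+\theta\norm{\nabla v}_B^2 .
\]
Multiplied by $a_2/(H\ell)$, this is $O(\theta^{1/2}\cE)$. We add it to \eqref{eq:fl} and \eqref{eq:pl}. The interface terms cancel by \eqref{eq:cancel}, so $\cE(B_r)\le C\theta^{1/2}\cE$. Now fix $\theta$ with $C\theta^{1/2}\le1/4$.
\end{proof}

Iterating over concentric layers, as in \cite{BH,FMP}, gives the rank bound.

\begin{theorem}\label{thm:rank}
Let Assumption~\ref{ass} hold, and let $X$ be either $\cY_f$ or $\cS^{-1}$. Let $t$ and $s$ be index sets whose nodes lie inside a ball $B_R$ and outside $B_{3R}$, respectively. For every integer $M\ge1$, the block $X(t,s)$ is within
\[
Ch^{-2}\,2^{-M}
\]
in the spectral norm of a matrix of rank at most $CM^4$. The constant $C$ is independent of $h$, $R$, $\delta t$, $\rho_f$, $\nu_f$, $\rho_p$ and $\rho$.
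\end{theorem}

\begin{proof}
We may assume that $t$ and $s$ are nonempty, so that $2R\le1$. Put $\ell=R/(M+2)$. If $\theta\ell<h$, then $t$ has $O(M^2)$ elements and there is nothing to prove. Assume that $\theta\ell\ge h$, and let $\xi$ be a vector supported in $s$.

If $X=\cY_f$, set $y=\xi$ and $v=z=0$, and solve \eqref{eq:s1}. This is a local solution in $B_{2R}$, and $X\xi=\cT\bu$. By Lemma~\ref{lem:Y}, $\cE(B_{2R})\lesssim h^{-1}|\xi|^2$.

If $X=\cS^{-1}$, first require $\xi\in G_0$. Set $y=X\xi$ and $v=-\cR_0\cV^Ty$, and define $\bu,p,z$ by \eqref{eq:s1} and \eqref{eq:s3}. Equation \eqref{eq:s2} holds on $W_h^0$, and one more linear condition on $\xi$ makes it hold on $W_h$. Since $\cT\bu-\cV v=\xi$, we again have a local solution in $B_{2R}$. Moreover,
\[
\cE_f(\Omega_f)+a_0\norm{v}^2+a_1\norm{\nabla v}^2+a_2\norm{z}^2=\xi^T\cS^{-1}\xi\lesssim h^{-1}|\xi|^2 .
\]
Equation \eqref{eq:s3} gives $\norm{\nabla v}\lesssim\norm{z}$, and $H\ell\ge h^2$. Hence $\cE(B_{2R})\lesssim h^{-3}|\xi|^2$.

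In both cases the local solution depends linearly on $\xi$. Impose the conditions of Lemma~\ref{lem:decay} for $r=R+j\ell$, $1\le j\le M+1$. They define a subspace of codimension $O(M^4)$. On it, the second part of \eqref{eq:decay} for $j=1$ and the first part for $j\ge2$ give
\[
h\,|(X\xi)_t|^2\lesssim\cE(B_{R+2\ell})\le4^{-M}\cE(B_{2R})\lesssim4^{-M}h^{-3}|\xi|^2 .
\]
The min--max characterization of singular values completes the proof.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:Y}, any approximation of $\cY_f$ with error below $h/C$ has rank at least $N_g-1$. A fluid model with few states therefore cannot reproduce the response to all tractions at this accuracy. The compression comes from the off-diagonal blocks alone.
\end{remark}

\section{Recovery of the fluid response}\label{sec:fluid}

\subsection{Compression in space}

Enclose $\overline\Omega_p$ in a square of side two. Subdivide it dyadically into half-open squares, down to the first level $j_*$ at which the side is at most $h$. We identify a square with the set of indices whose nodes it contains. Two squares of one level are \emph{close} if their integer coordinates differ by at most two in each direction.

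A \emph{block of level $j<j_*$} is a pair of squares of level $j$ that are not close but have close parents. A \emph{block of level $j_*$} is any pair of that level with close parents. The blocks partition the entries of an $N_g\times N_g$ matrix. Let $\mathbb H(k)$ be the set of matrices whose blocks all have rank at most $k$. In factored form, such a matrix is stored and applied in $O(kj_*h^{-2})$ operations.

Squares that are not close satisfy the hypothesis of Theorem~\ref{thm:rank}, with $R$ equal to $3/4$ of their side. Squares of level $j_*$ contain $O(1)$ indices. Hence
\begin{equation}\label{eq:H}
\operatorname{dist}_F\big(X,\mathbb H(CM^4)\big)\lesssim h^{-4}2^{-M},\qquad X\in\{\cY_f,\cS^{-1}\}.
\end{equation}

We use the following result \cite[Theorem 10.5 and its proof]{HMT}. Let $k\ge2$, let $G$ be a standard Gaussian matrix with $2k+1$ columns, and let $Q$ be an orthonormal basis of the range of $YG$. Then
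\begin{equation}\label{eq:HMT}
\mathbb E\norm{(I-QQ^T)Y}_F^2\le2\min_{\operatorname{rank}Y'\le k}\norm{Y-Y'}_F^2 .
\end{equation}
If $Y$ has fewer than $2k+1$ rows or columns, the left-hand side is zero.

The next lemma analyzes the peeling method of \cite{LLY,LM}. The idea of controlling its error from level to level in the expected Frobenius norm comes from \cite{CKH}, where a different block partition is treated.

\begin{lemma}\label{lem:peel}
Let $X$ be symmetric and $k\ge2$. From $O(kj_*)$ products with $X$ and $O(k^2j_*^2h^{-2})$ further operations, one can compute a random matrix $\wt X\in\mathbb H(2k+1)$ with
\[
\mathbb E\norm{X-\wt X}_F^2\lesssim h^{-2}\operatorname{dist}_F(X,\mathbb H(k))^2 .
\]
\end{lemma}

\begin{proof}
Suppose that the blocks of levels below $j$ have been approximated, and let $Y$ be $X$ minus these approximations. We can apply both $Y$ and $Y^T$. Let $E$ be the restriction of $Y$ to the blocks already treated; it is the error committed so far.

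Colour the squares of level $j$ by their coordinates modulo $11$, and let $I_c$ be the union of the squares of colour $c$. Squares with close parents differ by at most five in each coordinate. Consequently, if $(t,s)$ is a block of level $j$, then $Y(t,s')=E(t,s')$ for every other square $s'$ of the colour of $s$. Likewise $Y(t',s)=E(t',s)$ for every other square $t'$ of the colour of $t$.

For each colour $c$, apply $Y$ to $2k+1$ standard Gaussian vectors supported in $I_c$. For each square $t$, let $Q_{t,c}$ be an orthonormal basis of the span of their images restricted to $t$. Pad it with zero columns to width $2k+1$. Next draw independent random signs $\sigma_t$. For each pair of colours $(c',c)$, apply $Y^T$ to the matrix whose rows in $t$ are $\sigma_tQ_{t,c}$ if $t$ has colour $c'$, and zero otherwise. For a block $(t,s)$ of colours $(c',c)$, the result determines
\[
\wt X(t,s):=Q_{t,c}\Big(Q_{t,c}^TX(t,s)+\sum_{t'\ne t}\sigma_t\sigma_{t'}Q_{t',c}^TE(t',s)\Big),
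\]
where $t'$ runs over the squares of colour $c'$.

Let $\epsilon_{ts}$ be the Frobenius distance of $X(t,s)$ from the matrices of rank at most $k$. The squared distance of $Y(t,I_c)$ from such matrices is at most $\epsilon_{ts}^2+\norm{E(t,I_c)}_F^2$. The projection error $(I-Q_{t,c}Q_{t,c}^T)X(t,s)$ is orthogonal to the range of $Q_{t,c}$. Conditionally on the previous levels, \eqref{eq:HMT} and the independence of the signs therefore give
\[
\mathbb E\norm{X(t,s)-\wt X(t,s)}_F^2\le2\epsilon_{ts}^2+2\norm{E(t,I_c)}_F^2+\norm{E(I_{c'},s)}_F^2 .
\]
Each of the pairs $(t,c)$ and $(c',s)$ determines the block. The expected squared error after level $j$ is thus at most $4\,\mathbb E\norm{E}_F^2+2\sum\epsilon_{ts}^2$, with the sum over the blocks of level $j$. Since $4^{j_*}\lesssim h^{-2}$, the estimate follows by induction. Each level uses $O(k)$ products with $Y$ or $Y^T$, which gives the counts.
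\end{proof}

All matrices to which we apply the lemma satisfy $X=\Pi X\Pi$. We always replace the output by $\frac12\Pi(\wt X+\wt X^T)\Pi$. This does not increase the error or change the order of the cost.

\subsection{Compression in time}

For an integer $M\ge1$, let $\tau_i=\lambda_0e^{(i-1)/M}$ for $1\le i\le m$, where $m$ is the first index with $\tau_m\ge e\lambda_1$. Then $m\lesssim M\log(1/h)$. Define
\[
r(\lambda)=\prod_{i=1}^m\frac{\lambda-\tau_i}{\lambda+\tau_i},\qquad \gamma_i=2\tau_i\prod_{j\ne i}\frac{\tau_i+\tau_j}{\tau_i-\tau_j},\qquad c_{il}=\frac{\gamma_i\gamma_l}{\tau_i+\tau_l}.
\]
We use the classical skeleton approximation of the Cauchy kernel; see \cite{DKZ}.

\begin{lemma}\label{lem:skel}
We have
\begin{equation}\label{eq:skel}
\frac{1-r(s)r(\lambda)}{s+\lambda}=\sum_{i,l=1}^m\frac{c_{il}}{(s+\tau_i)(\lambda+\tau_l)} .
\end{equation}
Moreover, $|r(s)|\le1$ for $\operatorname{Re}s\ge0$, $|r(\lambda)|\le2^{-M}$ on $[\lambda_0,\lambda_1]$, and $|c_{il}|\lesssim h^{-2}e^{\pi^2M}$.
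\end{lemma}

\begin{proof}
Since $r(s)r(-s)=1$, the left-hand side of \eqref{eq:skel} has no pole at $s=-\lambda$. The residue of $r$ at $-\tau_i$ is $-\gamma_i$. Partial fractions in $s$ and then in $\lambda$ give \eqref{eq:skel}.

Each factor of $r$ has modulus at most one in the right half-plane. For $\lambda\in[\lambda_0,\lambda_1]$, at least $M$ of the $\tau_i$ lie in $[\lambda,e\lambda]$, and each contributes a factor at most $(e-1)/(e+1)<1/2$. Finally, $\int_0^\infty\log\coth x\,dx=\pi^2/8$ implies
\[
|\gamma_i|\le2\tau_i\prod_{j\ge1}\coth^2\frac{j}{2M}\le2\tau_ie^{\pi^2M/2}.\qedhere
\]
\end{proof}

For a sequence $\phi=(\phi^n)_{n=1}^N$, let $\norm{\phi}_{\ell^2}^2=\sum_n\norm{\phi^n}^2$, with the Euclidean norm for interface vectors. Define the filtered sequences $\phi_{[i]}$ by
\begin{equation}\label{eq:filter}
(\alpha+\beta\tau_i)\phi_{[i]}^n=\alpha\phi_{[i]}^{n-1}+\phi^n,\qquad \phi_{[i]}^0=0 .
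\end{equation}
Put
\[
N_*=\min\{N,1/\beta\}=\min\Big\{N,\,1+\frac{\rho_f}{\nu_f\delta t}\Big\}.
\]
For $\lambda\ge\lambda_0$ we have $\sum_{k=0}^{N-1}\alpha^k(\alpha+\beta\lambda)^{-k-1}\lesssim N_*$. Young's inequality then gives
\begin{equation}\label{eq:young}
\norm{\phi_{[i]}}_{\ell^2}\lesssim N_*\norm{\phi}_{\ell^2},\qquad \norm{\bu}_{\ell^2}\lesssim N_*\norm{\cT^*y+\bF}_{\ell^2},
\end{equation}
where $\bu$ solves \eqref{eq:rf}.

Let $\wt\cZ_l$ be an approximation of $\cZ_l=\cT(\tau_l+\cA)^{-1}\cT^*$. We approximate the velocity and its trace by
\begin{align}
\wt\bu^n&=\sum_{i,l}c_{il}\,(\tau_l+\cA)^{-1}\big(\cT^*y_{[i]}^n+\bF_{[i]}^n\big),\label{eq:ut}\\
x^n&=\sum_{i,l}c_{il}\big(\wt\cZ_l\,y_{[i]}^n+\cT(\tau_l+\cA)^{-1}\bF_{[i]}^n\big).\label{eq:x}
\end{align}

\begin{theorem}\label{thm:fluid}
Let Assumption~\ref{ass} hold, let $0<\varepsilon_0\le h$, and put $L_0=\log(1/\varepsilon_0)$. With $O(L_0^7)$ fluid solves and $O(h^{-2}L_0^{12})$ further operations, one can compute $m=O(L_0^2)$ symmetric matrices $\wt\cZ_l=\Pi\wt\cZ_l\Pi$, each applicable in $O(h^{-2}L_0^5)$ operations. With probability at least $1-\varepsilon_0$ they have the following property. For all $\rho_f,\nu_f,\delta t>0$, all $N$, and all sequences $y$ and $\bF$, the solution $\bu$ of \eqref{eq:rf} satisfies
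\begin{equation}\label{eq:fluid}
\norm{\wt\bu-\bu}_{\ell^2}+\norm{x-\cT\bu}_{\ell^2}\le\varepsilon_0N_*\big(\norm{y}_{\ell^2}+\norm{\bF}_{\ell^2}\big).
\end{equation}
\end{theorem}

\begin{proof}
Pass to generating functions $\sum_n\phi^n\zeta^n$, and set $s=\alpha(1-\zeta)/\beta$. The recursions \eqref{eq:rf} and \eqref{eq:filter} become multiplication by $\beta^{-1}(s+\cA)^{-1}$ and $\beta^{-1}(s+\tau_i)^{-1}$. By \eqref{eq:skel}, the generating function of $\bu-\wt\bu$ is $r(s)r(\cA)$ times that of $\bu$.

For $|\zeta|\le1$ we have $\operatorname{Re}s\ge0$. Multiplication by $r(s)$ is therefore a causal contraction on $\ell^2$, and causality allows us to truncate at $n=N$. Hence
\[
\norm{\wt\bu-\bu}_{\ell^2}\le2^{-M}\norm{\bu}_{\ell^2}.
\]
By \eqref{eq:spec} and \eqref{eq:young}, a choice $M=O(L_0)$ makes $\norm{\wt\bu-\bu}_{\ell^2}+\norm{\cT(\wt\bu-\bu)}_{\ell^2}$ at most half the right-hand side of \eqref{eq:fluid}.

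Next, Lemma~\ref{lem:skel} and \eqref{eq:young} give
\[
\norm{x-\cT\wt\bu}_{\ell^2}\lesssim m^2h^{-2}e^{\pi^2M}N_*\norm{y}_{\ell^2}\max_l\norm{\wt\cZ_l-\cZ_l}.
\]
It thus suffices to have $\norm{\wt\cZ_l-\cZ_l}\le e^{-CL_0}$ for every $l$, with a large constant $C$. The matrix $(1+\tau_l)\cZ_l$ is $\cY_f$ for the parameter $\alpha=\tau_l/(1+\tau_l)$, and a product with it is one fluid solve. Apply Lemma~\ref{lem:peel} with $k=O(L_0^4)$. By \eqref{eq:H} and Markov's inequality, the required accuracy fails with probability at most $\varepsilon_0/m$ for each $l$. Each of the $m$ matrices takes $O(L_0^5)$ solves and $O(h^{-2}L_0^{10})$ operations. The construction does not involve $\rho_f$, $\nu_f$, $\delta t$ or $N$.
\end{proof}

\section{Partitioned algorithm}\label{sec:alg}

Suppose that the body force is given in the form
\begin{equation}\label{eq:force}
\bm f^n=\sum_{j=1}^J\phi_j^n\,\bm f_j,\qquad \phi_j^n\in\R,\quad \bm f_j\in L^2(\Omega_f)^3,
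\end{equation}
where $J=0$ is allowed. Then $\bF^n$ is a combination of $J+1$ fixed fields, one of which comes from $\bu^0$. After $m(J+1)$ fluid solves, the force term of \eqref{eq:x} requires only scalar filters and linear combinations of stored interface vectors.

We split \eqref{eq:x} as
\[
x^n=\wt\cY y^n+x_\circ^n,\qquad \wt\cY=\sum_{i,l}\frac{c_{il}}{\alpha+\beta\tau_i}\wt\cZ_l ,
\]
where $x_\circ^n\in G_0$ is known before step $n$. Taking $N=1$ in \eqref{eq:fluid} gives $\norm{\wt\cY-\cY_f}\le\varepsilon_0$. Define
\[
\wt\cS=\wt\cY+\cY_p,\qquad \Theta=\cV\cR\cV^T .
\]
The Woodbury formula gives $I-\Theta=(I+\cY_p)^{-1}$. Therefore
\begin{equation}\label{eq:theta}
0\le\Theta\le I,\qquad (I-\Theta)\wt\cS=\Theta+(I-\Theta)\wt\cY .
\end{equation}
For a light and flexible plate, $\cY_p$ can be arbitrarily large. The algorithm uses only the contraction $\Theta$, so the plate cannot amplify the compression errors.

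\begin{lemma}\label{lem:inv}
Suppose that \eqref{eq:fluid} holds with $\varepsilon_0\le h/C$ for a sufficiently large $C$, and let $0<\varepsilon<1$. Without any fluid solve, and in $O(h^{-3}L_0^{13})$ operations, one can compute $\wt\cX=\Pi\wt\cX\Pi$, applicable in $O(h^{-2}L_0^5)$ operations, such that
\[
\norm{\wt\cX-\wt\cS^{-1}}\lesssim h^{-4}\varepsilon^{-1/2}\varepsilon_0
\]
with probability at least $1-\varepsilon/2$.
\end{lemma}

\begin{proof}
On $G_0$, Lemma~\ref{lem:Y} gives
\[
h(I+\cY_p)\lesssim\wt\cS\lesssim h^{-1}(I+\cY_p),\qquad \norm{\wt\cS^{-1}-\cS^{-1}}\lesssim h^{-2}\varepsilon_0 .
\]
Thus $\wt\cS$, preconditioned by $I-\Theta$, has condition number $O(h^{-2})$. A fixed number $O(h^{-1}L_0)$ of Chebyshev steps on $G_0$ defines a symmetric matrix $\cX$ with $\norm{\cX-\wt\cS^{-1}}\le\varepsilon_0$. By \eqref{eq:theta}, a step needs only a product with $\wt\cY$ and a plate solve, and so costs $O(h^{-2}L_0^7)$ operations.

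By \eqref{eq:H} for $\cS^{-1}$, we have $\operatorname{dist}_F(\cX,\mathbb H(k))\lesssim h^{-3}\varepsilon_0$ for some $k=O(L_0^4)$. Apply Lemma~\ref{lem:peel} to $\cX$, which takes $O(L_0^5)$ products, and use Markov's inequality.
\end{proof}

The method is summarized in Alg.~\ref{alg}. Its velocity $\wt\bu^n$ is defined by \eqref{eq:ut} with $y=\wt y$, and $\wt\bu^0=\bu^0$. The velocity is never needed to advance the plate.

\begin{algorithm}
\caption{Partitioned time stepping without fluid solves}\label{alg}
\begin{algorithmic}[1]
\State Compute the matrices $\wt\cZ_l$ of Theorem~\ref{thm:fluid}.
\State Factorize the plate matrix and compute $\wt\cX$ by Lemma~\ref{lem:inv}.
\State Compute the responses to $\bu^0,\bm f_1,\dots,\bm f_J$ needed in \eqref{eq:x}.
\State Set $\wt w^0=w^0$ and $\wt v^0=v^0$.
\For{$n=1,\dots,N$}
\State Form $x_\circ^n$ from the filtered sequences, and $\wt b^n$ from $\wt v^{n-1}$, $\wt w^{n-1}$ and $f_p^n$.
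\State Set $y_\circ=\cV\cR\wt b^n$ and $d=y_\circ-\wt\cY y_\circ-x_\circ^n$.
\State Set $\wt y^n=y_\circ+\wt\cX d$ and $x^n=\wt\cY\wt y^n+x_\circ^n$.
\State Set $\wt v^n=\cR\big(\wt b^n-\cV^T(\wt y^n-x^n)\big)$ and $\wt w^n=\wt w^{n-1}+\delta t\,\wt v^n$.
\State Update the vectors $\wt y_{[i]}^n$ by \eqref{eq:filter}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\rho_f,\nu_f,\delta t>0$, $\rho_p,\rho\ge0$, $N\ge1$, $0<\varepsilon\le1/2$, and
\[
L\ge\log\frac{N_*}{h\varepsilon},\qquad N_*=\min\Big\{N,\,1+\frac{\rho_f}{\nu_f\delta t}\Big\}.
\]
Run Alg.~\ref{alg} in exact arithmetic with $\varepsilon_0=e^{-C_0L}$, where $C_0$ is a sufficiently large constant. Its costs are as follows.
\begin{enumerate}
\item Line 1 takes $O(L^7)$ fluid solves and $O(h^{-2}L^{12})$ operations. It depends only on the finite element spaces and on $L$.
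\item Line 2 takes no fluid solve and $O(h^{-3}L^{13})$ operations.
\item Line 3 takes $O((J+1)L^2)$ fluid solves and $O((J+1)h^{-2}L^4)$ operations.
\item Each time step takes no fluid solve, no iteration, and $O(h^{-2}(L^7+JL^2))$ operations, including two plate solves. At any step, $\wt\bu^n$ is available from $O(L^2)$ additional fluid solves.
\end{enumerate}
With probability at least $1-\varepsilon$, the following holds simultaneously for all initial data, all plate loads and all body forces of the form \eqref{eq:force}. The solution of the monolithic scheme \eqref{eq:mono} satisfies
\begin{equation}\label{eq:main}
\tnorm{(\wt\bu-\bu,\wt w-w)}\le\varepsilon\Big(\tnorm{(\bu,w)}+\frac{\delta t}{\sqrt{\rho_f+\nu_f\delta t}}\,\norm{\bm f}_{\ell^2}\Big).
\end{equation}
No constant depends on $h$, $N$, $\delta t$, $\rho_f$, $\nu_f$, $\rho_p$ or $\rho$.
\end{theorem}

\begin{proof}
The costs follow from Theorem~\ref{thm:fluid}, Lemma~\ref{lem:inv} and $m=O(L^2)$. In \eqref{eq:ut} and in the traction term of \eqref{eq:x}, the sum over $i$ is formed first. In the force term of \eqref{eq:x}, the sum over $l$ is precomputed in line 3.

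For the error we work on the event that both randomized constructions succeed. It has probability at least $1-\varepsilon$ and does not depend on the data. We write $P$ for any quantity bounded by $e^{CL}$, with $C$ independent of $C_0$. This includes fixed powers of $h^{-1}$, $N_*$ and $\varepsilon^{-1}$.

\emph{Step 1: the defects.} Put $e^n=\cV\wt v^n-x^n$. By the definition of $\cR$,
\begin{equation}\label{eq:defp}
\cW_p\wt v^n+\cV^T(\wt y^n+e^n)=\wt b^n\qquad\text{on }W_h^0 .
\end{equation}
The formulas of the algorithm and \eqref{eq:theta} give
\[
e^n=y_\circ-\Theta\wt y^n-(I-\Theta)x^n=\big(\Theta+(I-\Theta)\wt\cY\big)\big(\wt\cS^{-1}-\wt\cX\big)d .
\]
Since $\norm{\wt\cY}\lesssim h^{-1}$, Lemma~\ref{lem:inv} yields $|e^n|\le P\varepsilon_0|d|$. The first expression for $e^n$ shows that $|y_\circ|\le|e^n|+|\wt y^n|+|x^n|$. Also $d=y_\circ-x^n+\wt\cY(\wt y^n-y_\circ)$. For large $C_0$ we absorb $|e^n|$ and obtain
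\[
|e^n|\le P\varepsilon_0\big(|\wt y^n|+|x^n|\big).
\]

Let $\hat\bu$ be the exact solution of \eqref{eq:rf} with the computed tractions $\wt y$. Put $\hat e=x-\cT\hat\bu$ and $\Xi=\norm{\wt y}_{\ell^2}+\norm{\bF}_{\ell^2}$. By \eqref{eq:young} and \eqref{eq:fluid}, $\norm{x}_{\ell^2}\le P\Xi$. Hence
\begin{equation}\label{eq:defects}
\norm{e}_{\ell^2}+\norm{\hat e}_{\ell^2}+\norm{\wt\bu-\hat\bu}_{\ell^2}\le P\varepsilon_0\Xi .
\end{equation}

\emph{Step 2: the energy controls the traction.} For a trajectory let $\mathsf E=\varsigma^{-1/2}\tnorm{(\bu,w)}$. Korn's inequality gives $\beta\norm{\bu}_{\ell^2}^2\lesssim\mathsf E^2$, and clearly $\alpha\norm{\bu}_{\ell^2}^2\le N\mathsf E^2$. Since $\alpha+\beta=1$, it follows that $\norm{\bu}_{\ell^2}^2\lesssim N_*\mathsf E^2$.

Lemma~\ref{lem:Y} with $\alpha=1$ gives $|y|\lesssim h^{-1/2}\norm{\cT^*y}$ on $G_0$. We solve \eqref{eq:rf} for $\cT^*y^n$ and use \eqref{eq:spec}. For every trajectory that satisfies \eqref{eq:rf} with $y^n\in G_0$, this gives
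\begin{equation}\label{eq:ybound}
\norm{y}_{\ell^2}+\norm{\cT\bu}_{\ell^2}\le P\big(\mathsf E+\norm{\bF}_{\ell^2}\big).
\end{equation}
No plate parameter enters the factor $P$.

\emph{Step 3: the error.} From now on $\mathsf E$ refers to the monolithic solution. Let $\bu'=\hat\bu-\bu$, $w'=\wt w-w$ and $y'=\wt y-y$, with corresponding $v'$, $z'$ and $\mathsf E'$. These differences have zero initial data and zero loads. They satisfy \eqref{eq:rf} with traction $y'$. By \eqref{eq:defp} they satisfy \eqref{eq:rp} with traction $y'+e$. The interface condition becomes
\[
\cV v'=\cT\bu'+e+\hat e .
\]
Test the fluid equation with $\bu'^n$ and the plate equation with $v'^n\in W_h^0$. Use $(\phi-\psi,\phi)\ge\frac12(\norm{\phi}^2-\norm{\psi}^2)$ and sum over $n\le n_1$. We obtain
\begin{align*}
&\tfrac12\big(\alpha\norm{\bu'^{n_1}}^2+a_0\norm{v'^{n_1}}^2+a_1\norm{\nabla v'^{n_1}}^2+\varsigma^{-1}\norm{z'^{n_1}}^2\big)+2\beta\sum_{n\le n_1}\norm{D(\bu'^n)}^2\\
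&\qquad\le-\sum_{n\le n_1}\Big(y'^n\cdot(e^n+\hat e^n)+e^n\cdot(\cT\bu'^n+e^n+\hat e^n)\Big).
\end{align*}
Apply \eqref{eq:ybound} to the differences and use \eqref{eq:defects}. This gives $\mathsf E'^2\le P\varepsilon_0\Xi\,(\mathsf E'+\varepsilon_0\Xi)$, and so $\mathsf E'\le P\varepsilon_0\Xi$. Applying \eqref{eq:ybound} to both $y$ and $y'$ yields
\[
\Xi\le P\big(\mathsf E+\norm{\bF}_{\ell^2}+\mathsf E'\big)\le P\big(\mathsf E+\norm{\bF}_{\ell^2}\big)+P\varepsilon_0\Xi .
\]
For large $C_0$ the last term is absorbed. By the inverse inequality and \eqref{eq:defects}, the difference $\wt\bu-\hat\bu$ contributes at most $P\varepsilon_0\Xi$ to the scaled energy norm. Therefore
\[
\varsigma^{-1/2}\tnorm{(\wt\bu-\bu,\wt w-w)}\le P\varepsilon_0\big(\mathsf E+\norm{\bF}_{\ell^2}\big).
\]
Finally,
\[
\norm{\bF}_{\ell^2}\le\alpha\norm{\bu^0}+\frac{\delta t}{\varsigma}\norm{\bm f}_{\ell^2}\le\mathsf E+\frac{\delta t}{\varsigma}\norm{\bm f}_{\ell^2}.
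\]
Choosing $C_0$ so that $2P\varepsilon_0\le\varepsilon$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Take $L=\log\big((1+\rho_f/(\nu_f\delta t))/(h\varepsilon)\big)$. Then neither the algorithm nor the successful event depends on $N$, and \eqref{eq:main} holds for every $N$. Without loads, $\tnorm{(\bu,w)}^2$ is bounded by a fixed multiple of the initial energy. The computed solution is therefore stable for all time, for every time step and density ratio.
\end{remark}

\begin{remark}
For a general body force, the response of \eqref{eq:rf} to $\bF$ with $y=0$ can be computed exactly by one uncoupled fluid run of $N$ steps. Using this response in \eqref{eq:ut} and \eqref{eq:x} preserves \eqref{eq:fluid}, and hence \eqref{eq:main}. Strong coupling to the plate then adds only $O(L^7)$ fluid solves to that run.
\end{remark}

\section{Conclusions}\label{sec:concl}

On quasi-uniform meshes with locally stable elements, the fluid interface matrix and the inverse Schur complement of the Stokes--plate system have off-diagonal blocks of polylogarithmic numerical rank. The bound is uniform in the time step and in all physical parameters. For body forces with boundedly many profiles, the three-dimensional fluid can therefore be removed from the time loop after polylogarithmically many solves. The remaining scheme is direct, has nearly linear cost per step in the number of plate unknowns, and follows the monolithic solution to a prescribed tolerance in every added-mass regime.

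The argument relies on the linearity of the fluid and on the fixed geometry. We have not optimized the logarithmic exponents or the constants, and we make no claim about efficiency at moderate resolutions. The coefficients $c_{il}$ can be as large as $e^{CL}$, and we have not analyzed rounding errors.

\end{document}
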